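# A short convergence proof for the LMI relaxations of nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Lasserre's convergence theorem for the LMI relaxations of a nonconvex quadratic program. We keep its original hypothesis, that some sum-of-squares combination of the constraints is nonnegative only on a compact set. One polynomial identity, used $n+1$ times, produces a feasible point whose cost is the limit of the relaxations. Putinar's representation theorem is not assumed, and the convergence proof uses no Zorn's lemma, separation, spectral theory or Pólya's theorem. As in earlier proofs, the Krivine–Stengle theorem is used once to put the hypothesis in algebraic form, a step that is unnecessary when a ball constraint is present. The absence of a duality gap, for feasible sets with interior, comes from standard semidefinite duality.

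## 1 Introduction

Let $g_0,\dots,g_m$ be real polynomials of degree at most two, with no convexity assumption. This note concerns the problem

$$\mathbb P:\qquad p^*:=\min_{x\in\mathbb K}g_0(x),\qquad \mathbb K:=\{x\in\mathbb R^n\mid g_k(x)\ge0,\ k=1,\dots,m\}.\tag{1}$$

Lasserre [7] attached to $\mathbb P$ a sequence of semidefinite relaxations $\mathbb Q_i$ and proved that, under a compactness hypothesis, their values increase to $p^*$. His proof quotes the representation theorem of Putinar [10], which carries all the difficulty.

Several proofs of that theorem are known. Putinar used separation and the spectral theorem. Schweighofer [14] and Averkov [1] combine an approximation argument with Pólya's theorem. Burgdorf, Scheiderer and Schweighofer [4] use separation, extreme points and the Taylor series of $\sqrt{1-x}$. For variants of the functional-analytic route, see Schmüdgen and Schötz [13] and Schmüdgen [12].

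The simplest proof that we know, and the closest to ours, is Marshall's version [9, Chapter 5] of the algebraic proof of Jacobi [5], also presented in Laurent [8, §3.7]. It obtains a maximal proper quadratic module $N$ from Zorn's lemma. It then shows in turn that $N\cap-N$ is an ideal, that $N\cup-N$ is the whole ring, and that every polynomial is congruent to a real number. This gives a certificate with a denominator, which a separate descent argument removes.

We replace all of these steps by one observation, Proposition 3.2: *if $\lambda$ is the best lower bound on $f$ that a proper Archimedean quadratic module certifies, then the module stays proper when the equation $f=\lambda$ is added.* Its proof is the identity (8). Applying it to $g_0,x_1,\dots,x_n$ in succession yields a minimizer. The preliminary fact that the module is Archimedean is also reduced to one short computation, Proposition 3.1.

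Some ingredients are borrowed. Locating a coordinate as a supremum and improving a certified bound by a small step both occur in Marshall's proof, and the second idea goes back to Krivine [6]. The multiplier $(1+th)^2$ in (8) imitates the first variation of a Rayleigh quotient. The statement of Proposition 3.1 follows from Schmüdgen [11]. In its proof, the weight $w$ comes from Berr and Wörmann [3], and (7) is a monomial version of [12, Proposition 12.25]. The duality arguments are those of [7]. We have not found elsewhere the direct proof of Proposition 3.2, its use in place of both maximal modules and denominator removal, or the cancellation that ends the proof of Proposition 3.1.

## 2 Notation, Definitions and Preliminaries

As in [7], we normalize $g_0(0)=0$. We take $\mathbb K\neq\emptyset$, as the minimum in (1) presupposes. Let $\Sigma$ be the set of sums of squares in $\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, and put

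$$\mathcal C:=\Big\{\sigma_0+\sum_{k=1}^m\sigma_kg_k\ \Big|\ \sigma_0,\dots,\sigma_m\in\Sigma\Big\}.$$

These are the polynomials of the form (13) in [7]. They are nonnegative on $\mathbb K$. Requiring $\deg\sigma_0\le2i$, and $\deg\sigma_k\le2i-2$ for $k\ge1$, defines subsets $\mathcal C_i$ that increase to $\mathcal C$.

A **quadratic module** is a set $N\subset\mathbb R[x]$ that contains $1$ and is closed under addition and under multiplication by squares. The set $\mathcal C$ is an example. We call $N$ **proper** if $-1\notin N$, or equivalently if $N$ contains no negative constant. We call $N$ **Archimedean** if for each $p\in\mathbb R[x]$ there is $c\in\mathbb R$ with $c-p\in N$. When $N$ has both properties,

$$\lambda_N(f):=\sup\{c\in\mathbb R\mid f-c\in N\}$$

is finite for every $f$. Indeed, the set is nonempty, and it is bounded above by any $c'$ with $c'-f\in N$.

For $y=(y_\alpha)_{|\alpha|\le2i}$ with $y_0=1$, let $L_y$ be the linear form with $L_y(x^\alpha)=y_\alpha$. For a polynomial $\theta$, the matrix $M_r(\theta y)$ has entries $L_y(\theta x^{\alpha+\beta})$, $|\alpha|,|\beta|\le r$. The case $\theta=1$ is the moment matrix $M_r(y)$. Identifying a polynomial $q$ of degree at most $r$ with its coefficient vector, we have

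$$\langle q,M_r(\theta y)q\rangle=L_y(\theta q^2).\tag{2}$$

The proof quotes two classical results.

**Fact A** (Krivine [6], Stengle [15]; see [12, Theorem 12.5(i)]). *If $u,f\in\mathbb R[x]$ and $f>0$ on $\{u\ge0\}$, then $sf=1+s'$ for some $s,s'\in\Sigma+u\Sigma$.*

**Fact B** (see [2, Theorem 2.4.1]). *If a semidefinite program has a finite value and a feasible point at which all its constraint matrices are positive definite, then its dual attains the same value.*

Fact A involves no compactness, and its certificate has a denominator $s$, so it gives no bound on any relaxation by itself. The earlier proofs that we know under the present hypothesis also use it, or the theory of real closed fields behind it. Section 4 shows when it can be dropped, and why an input of this kind is needed in general. Fact B plays no part in the proof of convergence.

## 3 Convergence of the LMI relaxations

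For $i\ge1$, the relaxation of [7] is

$$\mathbb Q_i:\qquad\inf_y\ \{L_y(g_0)\mid M_i(y)\succeq0,\ \ M_{i-1}(g_ky)\succeq0,\ k=1,\dots,m\}.$$

Write $M_i(y)=\sum_\alpha B_\alpha y_\alpha$ and $M_{i-1}(g_ky)=\sum_\alpha C^k_\alpha y_\alpha$. The dual program is

$$\mathbb Q_i^*:\qquad\sup_{X,Z_k\succeq0}\Big\{-X(1,1)-\sum_kg_k(0)Z_k(1,1)\ \Big|\ \langle X,B_\alpha\rangle+\sum_k\langle Z_k,C^k_\alpha\rangle=(g_0)_\alpha,\ \alpha\ne0\Big\}.$$

Regard $X,Z_k$ as Gram matrices of sums of squares $\sigma_0,\sigma_k$ in the monomial basis. The left sides of the constraints are then the nonconstant coefficients of $\sigma_0+\sum_k\sigma_kg_k$, and the objective is minus its constant term. Hence

$$\mathbb Q_i^*\text{ has a feasible point of value }c\iff g_0-c\in\mathcal C_i.\tag{3}$$

We also have

$$\sup\mathbb Q_i^*\le\inf\mathbb Q_i\le\inf\mathbb Q_{i+1}\le p^*.\tag{4}$$

The first inequality holds because, by (2), $L_y\ge0$ on $\mathcal C_i$ for each feasible $y$. The second follows by truncating $y$, and the third by taking $y_\alpha=a^\alpha$ with $a\in\mathbb K$.

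Two propositions prepare the theorem.

**Proposition 3.1** *If $\{u\ge0\}$ is compact for some $u\in\mathcal C$, then $\mathcal C$ is Archimedean.*

**Proof:** Write $p\le_{\mathcal C}q$ for $q-p\in\mathcal C$. Such inequalities may be chained, added, and multiplied by squares.

Choose $\rho>0$ so that $f:=\rho-\|x\|^2$ is positive on $\{u\ge0\}$. Take $s,s'$ from Fact A and put $w:=sf=1+s'$. Since $s,s'\in\mathcal C$ and $wf=sf^2$,

$$1\le_{\mathcal C}w,\qquad\|x\|^2w\le_{\mathcal C}\rho w.\tag{5}$$

In particular $w\in\mathcal C$, so

$$x_j^2w\le_{\mathcal C}\|x\|^2w\le_{\mathcal C}\rho w,\qquad j=1,\dots,n.\tag{6}$$

By induction on $|\alpha|$, every monomial therefore satisfies

$$x^{2\alpha}\le_{\mathcal C}x^{2\alpha}w\le_{\mathcal C}\rho^{|\alpha|}w.\tag{7}$$

Given $p\in\mathbb R[x]$, expand $p+w=\sum_{|\alpha|\le d}c_\alpha x^\alpha$ and let $R:=\sum_{|\alpha|\le d}\rho^{|\alpha|}$. Adding the squares $(x^\alpha-Rc_\alpha/2)^2/R$ and then using (7), we get

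$$p+w\ \le_{\mathcal C}\ \sum_{|\alpha|\le d}\Big(\frac{x^{2\alpha}}R+\frac{Rc_\alpha^2}4\Big)\ \le_{\mathcal C}\ w+\frac R4\sum_{|\alpha|\le d}c_\alpha^2 .$$

Subtracting $w$ bounds $p$ by a constant. ∎

**Proposition 3.2** *Let $N$ be a proper Archimedean quadratic module, let $f\in\mathbb R[x]$, and let $\lambda:=\lambda_N(f)$. Then $N':=N+(f-\lambda)\mathbb R[x]$ is also a proper Archimedean quadratic module.*

**Proof:** The set $N'$ is a quadratic module, and it is Archimedean because it contains $N$. Replacing $f$ by $f-\lambda$, we may assume $\lambda=0$. Then $f+t^2\in N$ for all $t>0$.

Suppose that $-1\in N'$, that is, $-1-hf\in N$ for some polynomial $h$. For every $t>0$, the module $N$ then contains

$$(1+th)^2(f+t^2)+2t(-1-hf)\;=\;f-2t+t^2(1+h^2f)+2t^3h+t^4h^2.\tag{8}$$

Choose $c\in\mathbb R$ so that $c-(1+h^2f)$, $c-2h$ and $c-h^2$ lie in $N$. Adding these to (8) with weights $t^2,t^3,t^4$ gives

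$$f-\big[2t-c(t^2+t^3+t^4)\big]\in N.$$

The bracket is positive for small $t>0$, which contradicts $\lambda_N(f)=0$. ∎

We can now prove Theorem 3.2 of [7].

**Theorem 3.3** *Suppose that $\mathbb K\neq\emptyset$ and that $\{u\ge0\}$ is compact for some $u\in\mathcal C$.*

*(a) As $i\to\infty$, $\inf\mathbb Q_i\uparrow p^*$ and $\sup\mathbb Q_i^*\uparrow p^*$.*

*(b) If $\mathbb K$ has an interior point, then $\max\mathbb Q_i^*=\inf\mathbb Q_i$ whenever $\inf\mathbb Q_i>-\infty$, and hence for all large $i$.*

*(c) There is an $i_0$ with $\max\mathbb Q_i^*=p^*$ for all $i\ge i_0$ if and only if $g_0-p^*\in\mathcal C$.*

**Proof:** (a) The module $\mathcal C$ is proper because $\mathbb K\ne\emptyset$, and it is Archimedean by Proposition 3.1. By (3), $\sup\mathbb Q_i^*\uparrow\lambda:=\lambda_{\mathcal C}(g_0)$. In view of (4), it suffices to prove $p^*\le\lambda$.

Starting from $\mathcal C$, apply Proposition 3.2 with $f=g_0,x_1,\dots,x_n$ in turn, each time to the module just obtained. This yields a point $a\in\mathbb R^n$ such that

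$$N:=\mathcal C+(g_0-\lambda)\mathbb R[x]+\sum_{j=1}^n(x_j-a_j)\mathbb R[x]$$

is a proper quadratic module. Let $p\in N$. The polynomial $p(a)-p$ vanishes at $a$, so it lies in $\sum_j(x_j-a_j)\mathbb R[x]\subset N$. Thus the constant $p(a)$ lies in $N$, and so $p(a)\ge0$.

Taking $p=g_1,\dots,g_m$ shows that $a\in\mathbb K$. Taking $p=\lambda-g_0$ then gives $p^*\le g_0(a)\le\lambda$.

(b) Discard any constraint $g_k$ that is identically zero, which changes neither the feasible set of $\mathbb Q_i$ nor $\mathcal C_i$. Let $y$ consist of the moments of the uniform probability measure on a ball in $\mathbb K$. For $q\ne0$ and $\theta\in\{1,g_1,\dots,g_m\}$, the polynomial $\theta q^2$ is nonzero and is nonnegative on that ball, so its integral is positive. By (2), all the constraint matrices of $\mathbb Q_i$ are positive definite at $y$, and Fact B applies. By (a), $\inf\mathbb Q_i$ is finite for large $i$.

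(c) By (3) and (4), $\max\mathbb Q_i^*=p^*$ holds exactly when $g_0-p^*\in\mathcal C_i$. The sets $\mathcal C_i$ increase to $\mathcal C$, and the claim follows. ∎

The construction of $a$ did not use the degrees of $g_0,\dots,g_m$. Under the hypothesis of the theorem it therefore gives $\lambda_{\mathcal C}(f)=\min_{\mathbb K}f$ for every polynomial $f$. In particular, $f>0$ on $\mathbb K$ implies $f\in\mathcal C$, so Putinar's theorem comes out as a corollary.

The same construction covers $\mathbb K=\emptyset$. No point $a$ exists then, so $\mathcal C$ cannot be proper. Hence $-1\in\mathcal C_i$ for large $i$, and $\mathbb Q_i$ is infeasible.

## 4 Examples

The examples below clarify the role of Fact A. They are not part of the proof.

### 4.1 Constraints for which Fact A is not needed

Fact A served only to produce $w$ in (5). If $\rho-\|x\|^2\in\mathcal C$ for some $\rho>0$, then $w=1$ works, and parts (a) and (c) are proved without quoting any result. This covers every situation listed in [7].

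- **A ball constraint.** The condition holds by definition.
- **MAX-CUT.** Here $n-\|x\|^2=\sum_j(1-x_j^2)\in\mathcal C$.
- **0-1 programs.** Sum the identities $1-x_j^2=2(x_j-x_j^2)+(1-x_j)^2$.
- **Some $\{g_k\ge0\}$ compact.** Restricting $g_k$ to lines through a point of $\mathbb K$ shows that its quadratic part is negative definite. For large $\gamma$, and then large $\rho$, the quadratic $\rho-\|x\|^2-\gamma g_k$ is nonnegative, hence a sum of squares.
- **Linear constraints with $\mathbb K$ compact.** Farkas' lemma gives $r\pm x_j\in\mathcal C$ for large $r$. Now sum the identities $2r(r^2-x_j^2)=(r+x_j)^2(r-x_j)+(r-x_j)^2(r+x_j)$.

### 4.2 A quadratic program encoding Hilbert's 17th problem

Under its general hypothesis, Theorem 3.3(a) quickly implies Artin's solution of Hilbert's 17th problem. Any proof of it must therefore quote or reprove some real algebra of the kind in Fact A.

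Let $F\neq0$ be a nonnegative form of degree $2d\ge4$, and put $v:=1-\|x\|^2-F$. Take variables $z_\alpha$, $1\le|\alpha|\le d$, with $z_{e_j}=x_j$. Impose the equations $z_{\alpha+e_j}=z_\alpha x_j$ for $1\le|\alpha|<d$, each as two inequalities. Impose also $G(z)\ge0$, where $G$ is a quadratic that becomes $v$ under the substitution $z_\alpha=x^\alpha$. The origin is feasible.

Every polynomial is a difference of two squares, so $\mathcal C$ contains the ideal generated by the equations. This ideal contains each $z_\alpha-x^\alpha$, and hence $v-G$. Therefore

$$u:=v-\sum_\alpha(z_\alpha-x^\alpha)^2\in\mathcal C,$$

and $\{u\ge0\}$ is compact. Apply Theorem 3.3(a) with $g_0=-\|x\|^2$ and substitute $z_\alpha=x^\alpha$ in a dual certificate. This gives

$$c-\|x\|^2=\sigma_0+\sigma_1\,(1-\|x\|^2-F),\qquad c\in\mathbb R,\quad\sigma_0,\sigma_1\in\Sigma.$$

The left side takes negative values, so $\sigma_1\ne0$. The leading forms $\tau_0,\tau_1$ of $\sigma_0,\sigma_1$ are sums of squares, and comparing terms of highest degree gives $\tau_0=\tau_1F$. Thus $F=\tau_0\tau_1/\tau_1^2$ is a sum of squares of rational functions. A general nonnegative polynomial reduces to this case by homogenizing and multiplying by $x_1^4$.

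## 5 Conclusion

All three assertions of Lasserre's theorem have been proved under the original hypothesis. Beyond the weight supplied by Fact A, convergence needs only a completion of squares, the identity (8), and $n+1$ suprema of sets of real numbers. Like the theorem itself, the argument gives no rate of convergence. Sharp worst-case rates have recently been announced in [16].

## References

[1] G. Averkov, *Constructive proofs of some Positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$*, J. Optim. Theory Appl. **158** (2013), 410–418; arXiv:1201.4066.

[2] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[3] R. Berr and T. Wörmann, *Positive polynomials on compact sets*, Manuscripta Math. **104** (2001), 135–143.

[4] S. Burgdorf, C. Scheiderer and M. Schweighofer, *Pure states, nonnegative polynomials and sums of squares*, Comment. Math. Helv. **87** (2012), 113–140; arXiv:0905.4161.

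[5] T. Jacobi, *A representation theorem for certain partially ordered commutative rings*, Math. Z. **237** (2001), 259–273.

[6] J.-L. Krivine, *Anneaux préordonnés*, J. Analyse Math. **12** (1964), 307–326.

[7] J.B. Lasserre, *Convergent LMI relaxations for nonconvex quadratic programs*, Proc. 39th IEEE Conference on Decision and Control, Sydney, 2000.

[8] M. Laurent, *Sums of squares, moment matrices and optimization over polynomials*, in: Emerging Applications of Algebraic Geometry, IMA Vol. Math. Appl. **149**, Springer, 2009, 157–270.

[9] M. Marshall, *Positive Polynomials and Sums of Squares*, Math. Surveys Monogr. **146**, Amer. Math. Soc., 2008.

[10] M. Putinar, *Positive polynomials on compact semi-algebraic sets*, Indiana Univ. Math. J. **42** (1993), 969–984.

[11] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann. **289** (1991), 203–206.

[12] K. Schmüdgen, *Chapter 12: The moment problem on compact semi-algebraic sets (revised version)*, arXiv:2309.10052, 2023.

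[13] K. Schmüdgen and M. Schötz, *Positivstellensätze for semirings*, arXiv:2207.02748, 2022.

[14] M. Schweighofer, *Optimization of polynomials on compact semialgebraic sets*, SIAM J. Optim. **15** (2005), 805–825.

[15] G. Stengle, *A Nullstellensatz and a Positivstellensatz in semialgebraic geometry*, Math. Ann. **207** (1974), 87–97.

[16] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.
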